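# A Short Proof of the Two-Step Error Bound for Low-Rank Linear Regression With Matrix Responses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article gives a short, self-contained proof of the main theorem of Kong, An, Zhang, and Zhu (2020), a nonasymptotic error bound for spectral norm screening followed by trace norm regularization. One scalar Bernstein inequality controls the randomness of both steps. The low-rank structure enters through one reverse triangle inequality for the trace norm, which we prove with reflections. The argument needs no decomposability theory, subdifferentials, singular value perturbation theorems, Gaussian comparison, or random matrix theory. It also gives a somewhat stronger result, with sub-Gaussian errors, a smaller tuning parameter, and an explicit constant.

**KEYWORDS:** Householder reflection; Matrix response; Nonasymptotic bound; Sure screening; Trace norm.

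## 1. Introduction

Regressing a $p\times q$ matrix on a very long covariate vector is a recurring task in imaging genetics, where the matrix records brain connectivity and the covariates are genetic markers. For iid observations $(\mathbf x_i,\mathbf Y_i)$, $1\le i\le n$, Kong et al. (2020) proposed the low-rank linear regression model (L2RM)

$$
\mathbf Y_i=\sum_{l=1}^{s}x_{il}\mathbf B_{l0}+\mathbf E_i, \tag{1}
$$

in which most coefficient matrices vanish and the others have low rank. Their procedure screens the covariates and then fits a trace norm penalized regression to those that remain, using the same data twice. Their Theorem 6 bounds the error of the whole procedure and combines their screening and estimation theory. It is the theorem we reprove.

The original proof joins a screening argument in the style of Fan and Song (2010) to the framework of Negahban et al. (2012). It controls the noise through Anderson's comparison inequality, a chi-squared tail bound, and the norm bound for Gaussian matrices. We know of no later proof of this theorem. Yu et al. (2022) gave a related two-step bound for a different model, stated conditionally on the selected set.

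The existing analyses of the trace norm penalty closest to ours fall into two groups. The first splits the error along the singular subspaces of the true matrix and applies decomposability or the subdifferential formula (Recht, Fazel, and Parrilo 2010; Negahban and Wainwright 2011; Koltchinskii, Lounici, and Tsybakov 2011). The second reduces matrices to vectors of singular values (Oymak et al. 2011; Zhang 2026). This is quicker, but it rests on the perturbation theorem of Mirsky (1960).

We make three contributions.

- We derive the required trace norm inequality directly, by correcting one orthogonal matrix with at most $r$ reflections, where $r$ is the rank. The estimation bound then takes one display.
- We obtain every probability estimate in the main proof from one scalar inequality, whose proof is included. Normality is used only to verify a moment condition.
- We handle the reuse of the data by bounding the noise on a nonrandom set that contains the selected model. This also justifies a union bound that the original proof takes over the random selected set.

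Section 2 recalls the procedure, Section 3 states the results, and Section 4 compares the proof with earlier arguments. Appendices A and B contain the entire proof of the main theorem. Appendix C proves a by-product.

## 2. Methodology

Covariates and errors have mean zero, and $\Sigma_x$ is the covariance matrix of $\mathbf x_i$. The true model $\mathcal M=\{l:\mathbf B_{l0}\ne\mathbf 0\}$ is nonempty, and $r_l=\operatorname{rank}(\mathbf B_{l0})$. We write $\|\cdot\|_{op}$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and trace norms, $\|\cdot\|$ for the Euclidean norm, and $\langle\mathbf G,\mathbf A\rangle=\operatorname{tr}(\mathbf G^T\mathbf A)$. Expanding $\mathbf A$ in its singular value decomposition (SVD) gives

$$
\langle\mathbf G,\mathbf A\rangle\le\|\mathbf G\|_{op}\|\mathbf A\|_*. \tag{2}
$$

The model and its dimensions may change with $n$, whereas constants may not.

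### 2.1. Rank-One Screening Method

With $\widehat{\mathbf B}^M_l=n^{-1}\sum_{i}x_{il}\mathbf Y_i$ and a threshold $\gamma_n$, the first step retains

$$
\widehat{\mathcal M}=\{l:\|\widehat{\mathbf B}^M_l\|_{op}\ge\gamma_n\}.
$$

We compare it with the nonrandom set

$$
\mathcal M^o=\{l:\|\mathbf B^M_l\|_{op}\ge\gamma_n/2\},\qquad \mathbf B_l^M=\mathbb E(x_{il}\mathbf Y_i).
$$

### 2.2. Estimation Method

For an index set $S$, let $\widehat{\mathbf B}^S=[\widehat{\mathbf B}_l,\ l\in S]$ be any minimizer of

$$
Q(\mathbf B)=\frac1{2n}\sum_{i=1}^n\Big\|\mathbf Y_i-\sum_{l\in S}x_{il}\mathbf B_l\Big\|_F^2+\lambda\sum_{l\in S}\|\mathbf B_l\|_*,
$$

and let $\mathbf B_0^S=[\mathbf B_{l0},\ l\in S]$. The two-step estimator is $\widehat{\mathbf B}^{\widehat{\mathcal M}}$. We denote by $\iota(S)$ the smallest eigenvalue of $n^{-1}\sum_i\mathbf x_{i,S}\mathbf x_{i,S}^T$, where $\mathbf x_{i,S}=(x_{il})_{l\in S}$, and we put

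$$
\mathbf G_l=n^{-1}\sum_{i=1}^n x_{il}\mathbf E_i.
$$

## 3. Theoretical Properties

We treat screening, estimation, and their combination in turn. Our conditions are labeled (C1)–(C4). The labels (A0), (A1), and so on are those of Kong et al. (2020).

### 3.1. Sure Screening Property

Screening requires three conditions.

**(C1)** For a constant $K>0$ and all $l,j,k$, we have $\mathbb E\exp(x_{il}^2/K)\le2$ and $\mathbb E\exp(Y_{ijk}^2/K)\le2$.

**(C2)** For constants $C_1>0$ and $0<\kappa<1/2$,

$$
\min_{l\in\mathcal M}\|\mathbf B_l^M\|_{op}\ge C_1(pq)^{1/2}n^{-\kappa}\quad\text{and}\quad\log(spq)=o(n^{1-2\kappa}).
$$

**(C3)** For constants $C_5>0$ and $\tau\ge0$, we have $\lambda_{\max}(\Sigma_x)\le C_5n^\tau$.

Like Kong et al. (2020), we fix $0<\alpha<1$ and take $\gamma_n=\alpha C_1(pq)^{1/2}n^{-\kappa}$. Set

$$
m_n=4KC_5(\alpha C_1)^{-2}\,n^{2\kappa+\tau}.
$$

**Theorem 1 (Screening).** *If (C1) and (C2) hold, then for some constants $c_4,c_5>0$,*

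$$
P(\mathcal M\subseteq\widehat{\mathcal M}\subseteq\mathcal M^o)\ge1-c_4\exp(-c_5n^{1-2\kappa}).
$$

*If (C3) holds as well, then $|\mathcal M^o|\le m_n$.*

These are the conclusions of Theorems 1 and 2 of Kong et al. (2020), and our proof of them is a condensed form of theirs.

### 3.2. Theory for Estimation Procedure

The estimation bound is deterministic, so it applies to a set chosen from the data.

**Theorem 2 (Deterministic bound).** *If $S\supseteq\mathcal M$, $\iota(S)>0$, and $\lambda\ge\max_{l\in S}\|\mathbf G_l\|_{op}$, then*

$$
\|\widehat{\mathbf B}^S-\mathbf B_0^S\|_F^2\le16\Big(\sum_{l\in\mathcal M}r_l\Big)\lambda^2\,\iota(S)^{-2}.
$$

Irrelevant covariates have rank zero and affect the bound only through $\lambda$ and $\iota(S)$. The choice $S=\mathcal M$ leads to Theorem 5 of Kong et al. (2020), as Appendix C shows.

### 3.3. Theory for Two-Step Estimator

Define the sparse eigenvalue

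$$
\iota_L=\min_{\delta\ne0,\ \|\delta\|_0\le m_n}\frac{\delta^T(n^{-1}\sum_i\mathbf x_i\mathbf x_i^T)\delta}{\|\delta\|^2}=\min_{1\le|S|\le m_n}\iota(S),
$$

with the convention that $\iota_L^{-2}=\infty$ if $\iota_L=0$. One more condition is needed.

**(C4)** We have $p+q\le n$, $\mathbb E(x_{il}\mathbf E_i)=\mathbf 0$ for all $l$, and $\mathbb E\exp\{(\mathbf u^T\mathbf E_i\mathbf v)^2/K\}\le2$ whenever $\|\mathbf u\|,\|\mathbf v\|\le1$.

**Theorem 3 (Two-step bound).** *Suppose that (C1)–(C4) hold. With probability at least*

$$
1-m_ne^{-(p+q)}-c_4\exp(-c_5n^{1-2\kappa}),
$$

*the inequality*

$$
\|\widehat{\mathbf B}^{\widehat{\mathcal M}}-\mathbf B_0^{\widehat{\mathcal M}}\|_F^2\le16\Big(\sum_{l\in\mathcal M}r_l\Big)\lambda^2\iota_L^{-2} \tag{3}
$$

*holds simultaneously for all $\lambda\ge16K\{(p+q)/n\}^{1/2}$.*

We now state the original theorem. Kong et al. (2020) standardize each $x_{il}$ and $Y_{ijk}$ to have variance one and assume the following, with all constants positive.

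- **(A0)** The covariates and the errors are independent.
- **(A1)** The first requirement of (C2) holds, and the entries of all $\mathbf B_{l0}$ are bounded in absolute value by $b$.
- **(A2)** $\mathbb E\exp(C_2x_{il}^2)\le C_3$ and $\mathbb E\exp(C_2E_{ijk}^2)\le C_3$ for all $l,j,k$.
- **(A3)** $\log s=C_4n^\xi$ with $0<\xi<1-2\kappa$.
- **(A4)** Condition (C3) holds with $\tau>0$.
- **(A5)** $\log(pq)=o(n^{1-2\kappa})$.
- **(A10)** The vector $\mathbf x_{i,\mathcal M}$ is normal.
- **(A11)** $\operatorname{vec}(\mathbf E_i)\sim N(\mathbf 0,\Sigma_e)$ with $\lambda_{\max}(\Sigma_e)\le C_U^2$.
- **(A13)** $2\kappa+\tau<1$, and the sparse eigenvalue is positive at sparsity levels of order $n^{2\kappa+\tau}$. In particular, $\iota_L>0$.
- **(A14)** $\max(p,q)/\log n\to\infty$ and $\max(p,q)=o(n^{1-2\tau})$ with $\tau<1/2$.

**Theorem 4 (Theorem 6 of Kong et al. 2020).** *Under these assumptions there are constants $c_1,\dots,c_5>0$ such that, for $\lambda\ge4C_Un^{\tau-1/2}(p^{1/2}+q^{1/2})$, the bound (3) holds with probability at least*

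$$
1-c_1n^{2\kappa+\tau}e^{-c_2(p+q)}-c_3n^{2\kappa+\tau}e^{-n}-c_4\exp(-c_5n^{1-2\kappa}).
$$

**Remarks.** The original statement has an unspecified constant in place of 16. Theorem 3 shows that the term containing $c_3$ is unnecessary and that the factor $n^\tau$ in $\lambda$ can be replaced by a constant. Standardization of the responses serves only to bound $\operatorname{var}(Y_{ijk})$. If $|\mathcal M|$ is bounded, that bound already follows from (A1) and (A2).

## 4. Discussion

The table lists the tools behind each part of the two proofs.

| Part | Kong et al. (2020) | This article |
|---|---|---|
| Screening | Bernstein's inequality for each of the $\lvert\mathcal M\rvert+1$ summands of $Y_{ijk}$ | Lemma 1, applied to $Y_{ijk}$ itself |
| Noise | Anderson's inequality, chi-squared tails, norms of Gaussian matrices | Lemma 1 again, with a volume ratio (Lemma 2) |
| Estimation | Three subspace families, decomposability, a compatibility constant, a dual norm calculation, two lemmas of Negahban et al. (2012) | Reflections (Lemma 3) and $Q(\widehat{\mathbf B}^S)\le Q(\mathbf B_0^S)$ |

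The three lemmas have antecedents. Lemma 1 is Bernstein's inequality with its usual proof, and Lemma 2 is an averaged form of the volumetric net argument (Vershynin 2018, chaps. 2 and 4). Barvinok (2002) and Dartois and McKenna (2026) also bound norms by averaging over random test vectors, using moments where we use volumes.

The inequality in Lemma 3 is a known consequence of Mirsky's bound $\sum_j|\sigma_j(\mathbf A)-\sigma_j(\mathbf B)|\le\|\mathbf A-\mathbf B\|_*$ on singular values, which Oymak et al. (2011) and Zhang (2026) use for the same purpose. Moving an orthonormal frame by reflections is the classical device behind Householder's (1958) triangularization. We have not seen it used to prove this inequality, and it is what allows us to omit both Mirsky's theorem and the subspace decomposition.

We have not revisited the fixed-dimensional results of Kong et al. (2020), their Theorems 3 and 4, which play no part in the two-step bound.

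## Appendix A: Auxiliary Lemmas

**Lemma 1 (Bernstein's inequality for products).** *Let $(X_i,Z_i)$ be iid pairs of real variables with $\mathbb Ee^{X_i^2/K}\le2$ and $\mathbb Ee^{Z_i^2/K}\le2$. The two coordinates may be dependent. For $0<t\le8$,*

$$
P\Big\{\Big|n^{-1}\sum_{i=1}^nX_iZ_i-\mathbb E(X_1Z_1)\Big|\ge Kt\Big\}\le2e^{-nt^2/16}.
$$

*Proof.* Since $2|X_iZ_i|\le X_i^2+Z_i^2$, convexity gives $\mathbb Ee^{|X_iZ_i|/K}\le2$. By Jensen's inequality, $W_i=\{X_iZ_i-\mathbb E(X_iZ_i)\}/K$ then satisfies $\mathbb Ee^{|W_i|}\le4$. For $|\theta|\le1$, the exponential series gives

$$
\mathbb Ee^{\theta W_i}\le1+\theta^2\,\mathbb Ee^{|W_i|}\le e^{4\theta^2}.
$$

Markov's inequality with $\theta=\pm t/8$ bounds each tail by $e^{-nt^2/8+nt^2/16}$. ∎

**Lemma 2.** *For a random $p\times q$ matrix $\mathbf G$, $t>0$, and $0<\epsilon<1$,*

$$
P(\|\mathbf G\|_{op}>t)\le(4/\epsilon)^{p+q}\sup_{\|\mathbf u\|,\|\mathbf v\|\le1}P\{\mathbf u^T\mathbf G\mathbf v>(1-\epsilon)t\}.
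$$

*Proof.* Draw $\mathbf u$ and $\mathbf v$ uniformly from the unit balls, independently of each other and of $\mathbf G$. Condition on $\mathbf G$, and let $\mathbf u_0,\mathbf v_0$ be its leading singular vectors. The ball with center $(1-\epsilon/4)\mathbf u_0$ and radius $\epsilon/4$ lies in the unit ball and within distance $\epsilon/2$ of $\mathbf u_0$. The same holds for $\mathbf v_0$. Hence, with conditional probability at least $(\epsilon/4)^{p+q}$,

$$
\mathbf u^T\mathbf G\mathbf v=\|\mathbf G\|_{op}+(\mathbf u-\mathbf u_0)^T\mathbf G\mathbf v+\mathbf u_0^T\mathbf G(\mathbf v-\mathbf v_0)\ge(1-\epsilon)\|\mathbf G\|_{op}.
$$

Thus $(\epsilon/4)^{p+q}P(\|\mathbf G\|_{op}>t)\le P\{\mathbf u^T\mathbf G\mathbf v>(1-\epsilon)t\}$. Conditioning on $(\mathbf u,\mathbf v)$ bounds the last probability by the supremum. ∎

**Lemma 3 (Reverse triangle inequality).** *If $\mathbf B$ and $\Delta$ are $p\times q$ matrices and $\mathbf B$ has rank $r$, then*

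$$
\|\mathbf B\|_*+\|\Delta\|_*-\|\mathbf B+\Delta\|_*\le2r^{1/2}\|\Delta\|_F.
$$

*Proof.* After padding with zeros, we may assume $p=q$. The SVD of $\Delta$ provides an orthogonal matrix $\mathbf O$ with $\langle\mathbf O,\Delta\rangle=\|\Delta\|_*$. Let $\mathbf B=\sum_{j\le r}\sigma_j\mathbf u_j\mathbf v_j^T$ be the SVD of $\mathbf B$.

Some product $\mathbf H$ of at most $r$ reflections sends $\mathbf O\mathbf v_j$ to $\mathbf u_j$ for every $j\le r$. Indeed, suppose that the first $j-1$ vectors are in place and the $j$th is currently at $\mathbf w\ne\mathbf u_j$. Reflection in the hyperplane $(\mathbf w-\mathbf u_j)^\perp$ sends $\mathbf w$ to $\mathbf u_j$. It fixes $\mathbf u_1,\dots,\mathbf u_{j-1}$, which are orthogonal to both $\mathbf w$ and $\mathbf u_j$.

By construction, $\langle\mathbf{HO},\mathbf B\rangle=\|\mathbf B\|_*$. Since $\mathbf H$ fixes a subspace of codimension at most $r$ pointwise, $\mathbf{HO}-\mathbf O$ has rank at most $r$. Its spectral norm is at most 2, so its Frobenius norm is at most $2r^{1/2}$. By (2),

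$$
\begin{aligned}
\|\mathbf B+\Delta\|_*\ge\langle\mathbf{HO},\mathbf B+\Delta\rangle
&=\|\mathbf B\|_*+\|\Delta\|_*+\langle\mathbf{HO}-\mathbf O,\Delta\rangle\\
&\ge\|\mathbf B\|_*+\|\Delta\|_*-2r^{1/2}\|\Delta\|_F. \qquad ∎
\end{aligned}
$$

## Appendix B: Proof of Theorems

It suffices to prove the probability bounds in Theorems 1 and 4 for large $n$, because enlarging $c_4$ covers any finite set of sample sizes.

*Proof of Theorem 1.* Let $\eta=C_1\min(1-\alpha,\alpha/2)$. Apply Lemma 1 to the $spq$ pairs $(x_{il},Y_{ijk})$ with $t=\eta n^{-\kappa}/K$. Every entry of every $\widehat{\mathbf B}_l^M-\mathbf B_l^M$ is then at most $\eta n^{-\kappa}$ in absolute value, except with probability at most

$$
2spq\exp\{-\eta^2n^{1-2\kappa}/(16K^2)\}\le c_4\exp(-c_5n^{1-2\kappa}),
$$

where we used (C2). Outside this exceptional event, since $\|\cdot\|_{op}\le\|\cdot\|_F$,

$$
\|\widehat{\mathbf B}_l^M-\mathbf B_l^M\|_{op}\le\eta(pq)^{1/2}n^{-\kappa}\quad\text{for all }l.
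$$

The inequality $\eta\le(1-\alpha)C_1$ now gives $\mathcal M\subseteq\widehat{\mathcal M}$, and $\eta\le\alpha C_1/2$ gives $\widehat{\mathcal M}\subseteq\mathcal M^o$.

To bound $|\mathcal M^o|$, put $\mathbf w_{jk}=\mathbb E(\mathbf x_iY_{ijk})$. Condition (C1) implies $\mathbb EY_{ijk}^2\le K$, so the Cauchy–Schwarz inequality and (C3) give

$$
\|\mathbf w_{jk}\|^4=\{\mathbb E(\mathbf w_{jk}^T\mathbf x_i\,Y_{ijk})\}^2\le KC_5n^\tau\|\mathbf w_{jk}\|^2.
$$

Therefore

$$
|\mathcal M^o|\,\gamma_n^2/4\le\sum_l\|\mathbf B_l^M\|_F^2=\sum_{j,k}\|\mathbf w_{jk}\|^2\le pqKC_5n^\tau,
$$

that is, $|\mathcal M^o|\le m_n$. ∎

*Proof of Theorem 2.* Write $\Delta_l=\widehat{\mathbf B}_l-\mathbf B_{l0}$ and $\Delta=[\Delta_l,\ l\in S]$. Because $S\supseteq\mathcal M$, the $i$th fitted residual is $\mathbf E_i-\sum_{l\in S}x_{il}\Delta_l$. We have

$$
\begin{aligned}
\frac{\iota(S)}2\|\Delta\|_F^2
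&\le\frac1{2n}\sum_{i=1}^n\Big\|\sum_{l\in S}x_{il}\Delta_l\Big\|_F^2\\
&\le\sum_{l\in S}\big\{\langle\mathbf G_l,\Delta_l\rangle+\lambda\|\mathbf B_{l0}\|_*-\lambda\|\mathbf B_{l0}+\Delta_l\|_*\big\}\\
&\le2\lambda\sum_{l\in S}r_l^{1/2}\|\Delta_l\|_F
\le2\lambda\Big(\sum_{l\in\mathcal M}r_l\Big)^{1/2}\|\Delta\|_F.
\end{aligned}
$$

The first inequality applies the definition of $\iota(S)$ at each matrix entry. The second is $Q(\widehat{\mathbf B}^S)\le Q(\mathbf B_0^S)$ with the square expanded. The third uses $\langle\mathbf G_l,\Delta_l\rangle\le\lambda\|\Delta_l\|_*$, which follows from (2), and then Lemma 3. The last is the Cauchy–Schwarz inequality. Solving for $\|\Delta\|_F$ gives the result. ∎

*Proof of Theorem 3.* Let $t=8\{(p+q)/n\}^{1/2}\le8$. For fixed $\mathbf u,\mathbf v$ in the unit balls, $\mathbf u^T\mathbf G_l\mathbf v$ is the average of the mean-zero products $x_{il}\cdot\mathbf u^T\mathbf E_i\mathbf v$. Lemma 2 with $\epsilon=1/2$ and Lemma 1 give

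$$
P(\|\mathbf G_l\|_{op}>2Kt)\le8^{p+q}\cdot2e^{-4(p+q)}\le e^{-(p+q)},
$$

since $16<e^3$. Take a union bound over the nonrandom set $\mathcal M^o$ and apply Theorem 1. With the stated probability,

$$
\mathcal M\subseteq\widehat{\mathcal M}\subseteq\mathcal M^o
\quad\text{and}\quad
\max_{l\in\mathcal M^o}\|\mathbf G_l\|_{op}\le16K\{(p+q)/n\}^{1/2}.
$$

On this event $|\widehat{\mathcal M}|\le m_n$, so $\iota(\widehat{\mathcal M})\ge\iota_L$. Theorem 2 with $S=\widehat{\mathcal M}$ yields (3) for every admissible $\lambda$. ∎

*Proof of Theorem 4.* We verify the hypotheses of Theorem 3. Assumptions (A1), (A3), and (A5) give (C2), and (A4) gives (C3). Assumption (A0) gives $\mathbb E(x_{il}\mathbf E_i)=\mathbf 0$.

By (A2) and Jensen's inequality, $\mathbb E\exp(aC_2x_{il}^2)\le C_3^a\le2$ for a small constant $a\in(0,1]$. By (A0), (A10), and (A11), each $Y_{ijk}$ is centered normal, and its variance is one. For $\mathbf u,\mathbf v$ in the unit balls, $\mathbf u^T\mathbf E_i\mathbf v$ is centered normal with variance at most $C_U^2$. A centered normal variable $Z$ with variance at most $\sigma^2$ satisfies $\mathbb E\exp\{Z^2/(4\sigma^2)\}\le\sqrt2$. The moment bounds in (C1) and (C4) therefore hold with

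$$
K=\max\{(aC_2)^{-1},\,4,\,4C_U^2\}.
$$

For large $n$, (A14) gives $p+q\le n$, and $\tau>0$ gives $4C_Un^\tau\ge16K$. Hence $\lambda\ge16K\{(p+q)/n\}^{1/2}$, and Theorem 3 applies. We may take $c_1=4KC_5(\alpha C_1)^{-2}$, $c_2=1$, and any $c_3>0$. ∎

## Appendix C: The Bound When the True Model Is Known

This appendix is not needed for the main theorem. It recovers Theorem 5 of Kong et al. (2020), including their numerical threshold for $\lambda$.

**Proposition 1.** *Assume (A0), (A10), and (A11). Suppose that $s_0=|\mathcal M|$ is fixed, that $\max(p,q)=o(n)$, and that the eigenvalues of $\operatorname{cov}(\mathbf x_{i,\mathcal M})$ lie in a fixed interval $[C_L,C_M]\subset(0,\infty)$. There is a constant $c_1$ such that, for $\lambda\ge4C_UC_M^{1/2}n^{-1/2}(p^{1/2}+q^{1/2})$, with probability at least $1-c_1e^{-(p+q)}$,*

$$
\|\widehat{\mathbf B}^{\mathcal M}-\mathbf B_0^{\mathcal M}\|_F^2\le64\Big(\sum_{l\in\mathcal M}r_l\Big)\lambda^2C_L^{-2}.
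$$

*Proof.* Put $\sigma=C_UC_M^{1/2}$ and $t=3.2\{(p+q)/n\}^{1/2}$. By enlarging $c_1$ we may assume that $n$ is large, so that $t^2\le1/6$. For $l\in\mathcal M$ and $\mathbf u,\mathbf v$ in the unit balls, integrating first over $\mathbf E_i$ and then over $x_{il}$ gives

$$
\mathbb E\exp(t\,x_{il}\,\mathbf u^T\mathbf E_i\mathbf v/\sigma)\le(1-t^2)^{-1/2}\le e^{0.6t^2}.
$$

By Markov's inequality, $P(\mathbf u^T\mathbf G_l\mathbf v>\sigma t)\le e^{-0.4nt^2}\le e^{-4(p+q)}$. Since $\sigma t\le4\lambda/5$ and $20<e^3$, Lemma 2 with $\epsilon=1/5$ gives $P(\|\mathbf G_l\|_{op}>\lambda)\le e^{-(p+q)}$.

By Lemma 1, all entries of $n^{-1}\sum_i\mathbf x_{i,\mathcal M}\mathbf x_{i,\mathcal M}^T$ lie within $C_L/(2s_0)$ of their means, except with probability at most $2s_0^2e^{-cn}\le2s_0^2e^{-(p+q)}$ for a constant $c>0$. In that case $\iota(\mathcal M)\ge C_L/2$. A union bound and Theorem 2 with $S=\mathcal M$ finish the proof. ∎
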